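\documentclass{article}

\usepackage{a4wide}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,urlcolor=blue,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\N}{{\mathbb N}}
\newcommand{\eps}{\varepsilon}

\title{A short proof of the quantitative asymptotic regularity\\ of the VAM iteration with error terms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent We give a short, self-contained proof of the rates of asymptotic regularity obtained by Firmino and Leu\c{s}tean for the viscosity approximation method with error terms for $m$-accretive operators. It rests on one application of the definition of accretivity and one telescoping sum. With different weights, the same sum yields their linear rates, with better constants.
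\end{abstract}

\section{Introduction}

Let $X$ be a normed space, $A:X\to 2^X$ an $m$-accretive operator that has a zero, and $f:X\to X$ an $\alpha$-contraction, where $\alpha\in[0,1)$. Write $J_\lambda$ for the resolvent of $A$ of order $\lambda$. Firmino and Leu\c{s}tean \cite{FirLeu24} considered the iteration
\begin{equation}\label{VAMe}
\mathrm{VAMe}\qquad x_0\in X,\quad x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)J_{\lambda_n}x_n+e_n,
\end{equation}
with parameters $\alpha_n\in[0,1]$, $\lambda_n>0$ and errors $e_n\in X$. Without errors, this is the VAM iteration of Xu et al.\ \cite{XuEtAl22}, a viscosity method in the sense of \cite{Mou00,Xu04}. For constant $f$, it is the Halpern-type proximal point algorithm (HPPA) of \cite{KamTak00,Xu02}.

The main theorem of \cite{FirLeu24}, Theorem~5.1 there, was found by proof mining \cite{Koh08} and gives an explicit rate for $\|x_{n+1}-x_n\|\to0$. A second result, Theorem~5.4, turns this into rates for $\|x_n-J_{\lambda_n}x_n\|\to0$ and $\|x_n-J_{\lambda_m}x_n\|\to0$. The proof of the main theorem quotes the nonexpansiveness of resolvents, the resolvent identity, and a quantitative version \cite{DinPin23,LeuPin24} of Xu's lemma \cite{Xu02}. To apply the last of these, one constructs a rate of divergence for a shifted and rescaled series and a Cauchy modulus for an auxiliary series. A lower bound on rates of divergence then brings the result to its final form. The linear rates in \cite{FirLeu24} need a further lemma, due to Sabach and Shtern \cite{SabSht17}.

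We know of no other proof of this theorem. The same tools for real sequences reappear in the later papers \cite{FirLeu25}, on families of mappings without errors, and \cite{DumLeu26}, on a single mapping with errors. Chen \cite{Che26} gives a short analysis of the Halpern and viscosity iterations, but for a single mapping, without errors, and for specific parameters.

In this paper we prove both theorems of \cite{FirLeu24}, with the same rates, directly from the definitions. There are two simplifications.
\begin{enumerate}
\item We vary the point and the order of the resolvent simultaneously. A single application of accretivity (Lemma~\ref{lem-res}) then supplies every estimate on resolvents that is needed, and the resolvent identity drops out.
\item We multiply $\|x_{n+1}-x_n\|$ by the weight $W_n=\exp\big((1-\alpha)\sum_{i\le n}\alpha_i\big)$ and telescope. The given rate of divergence of $\sum\alpha_n$ bounds $W_n$ from below as it stands, so Xu's lemma and the transformations of rates around it drop out. A quadratic weight disposes of the Sabach--Shtern lemma in the same way.
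\end{enumerate}
The complete proof of the main theorem consists of Lemmas~\ref{lem-res} and~\ref{lem-ball}, Proposition~\ref{prop-main} and Theorem~\ref{thm-1}, each proved in a few lines. It covers at once the three alternative hypotheses on $(\lambda_n)$ treated in \cite{FirLeu24}.

The contribution is this shorter route; its ingredients are classical. We keep the idea of comparing consecutive iterates, which goes back at least to Wittmann \cite{Wit92} and Xu \cite{Xu02,Xu04}, and the recurrence \eqref{rec} below is that of \cite[Proposition~4.2]{FirLeu24}. Lemma~\ref{lem-res} is a known estimate; for the use of accretivity to compare resolvents of different orders directly, see, for example, Pischke \cite{Pis22}. Invariant balls are a standard way to bound such iterations, as in \cite{Che26}. The weights are the usual integrating factors for a linear recurrence, and related explicit estimates for Halpern iterations appear in \cite[Lemma~2.2]{Kor13} and \cite[Proposition~3.1]{BraCon24}. No cited result is used in our proofs.

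\section{Preliminaries}

An operator $A:X\to2^X$ on a real normed space $X$ is \emph{accretive} if
\begin{equation}\label{accr}
\|p'-p\|\le\|p'-p+\gamma(u'-u)\|\qquad\text{whenever } u\in Ap,\ u'\in Ap',\ \gamma>0.
\end{equation}
It is \emph{$m$-accretive} if, in addition, for each $\lambda>0$ every $x\in X$ can be written as $x=p+\lambda u$ with $u\in Ap$. By \eqref{accr} with $\gamma=\lambda$, the point $p$ is unique, and the resolvent is defined by $J_\lambda x=p$. In particular, $J_\lambda z=z$ if $z$ is a zero of $A$, that is, if $0\in Az$.

\begin{lemma}\label{lem-res}
If $A$ is $m$-accretive, then for all $w,x\in X$ and $\lambda,\mu>0$,
\begin{equation}\label{res}
\|J_\mu w-J_\lambda x\|\le\|w-x\|+\left|1-\frac\mu\lambda\right|\|x-J_\lambda x\|.
\end{equation}
\end{lemma}
\begin{proof}
Write $x=p+\lambda u$ and $w=p'+\mu u'$ with $u\in Ap$, $u'\in Ap'$. By \eqref{accr},
\[
\|p'-p\|\le\|p'-p+\mu(u'-u)\|=\left\|w-x+\left(1-\frac\mu\lambda\right)(x-p)\right\|.\qedhere
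\]
\end{proof}

\section{Quantitative notions}

We write $\N=\{0,1,\ldots\}$ and $\N^*=\N\setminus\{0\}$. For a sequence $(b_n)$ of nonnegative reals, a mapping $\varphi:\N\to\N$ is
\begin{enumerate}
\item a \emph{rate of convergence} of $(b_n)$ to $0$ if $b_n\le\frac1{k+1}$ for all $k\in\N$ and $n\ge\varphi(k)$;
\item a \emph{Cauchy modulus} of $\sum b_n$ if $\sum_{i>\varphi(k)}b_i\le\frac1{k+1}$ for all $k\in\N$;
\item a \emph{rate of divergence} of $\sum b_n$ if $\sum_{i=0}^{\varphi(k)}b_i\ge k$ for all $k\in\N$.
\end{enumerate}
Since $b_n\ge0$, the second definition is equivalent to the one by partial sums in \cite{FirLeu24}. None of these mappings is assumed to be monotone.

Rates of convergence to $0$ of $\|x_{n+1}-x_n\|$, of $\|x_n-J_{\lambda_n}x_n\|$ and, for fixed $m$, of $\|x_n-J_{\lambda_m}x_n\|$ are called rates of \emph{asymptotic regularity}, of \emph{$(J_{\lambda_n})$-asymptotic regularity} and of \emph{$J_{\lambda_m}$-asymptotic regularity} of $(x_n)$, respectively.

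\section{VAM with errors in normed spaces}\label{sec-VAMe}

From now on, $A$ is an $m$-accretive operator on a normed space $X$, $z$ is a zero of $A$, $\alpha\in[0,1)$, the mapping $f:X\to X$ satisfies $\|f(w)-f(x)\|\le\alpha\|w-x\|$ for all $w,x\in X$, and $(x_n)$ is given by \eqref{VAMe}. We assume that $K\in\N^*$ satisfies
\begin{equation}\label{K}
K\ge R+\sum_{i=0}^\infty\|e_i\|,\qquad\text{where } R=\max\left\{\|x_0-z\|,\frac{\|f(z)-z\|}{1-\alpha}\right\},
\end{equation}
and we put
\begin{gather*}
y_n=J_{\lambda_n}x_n,\qquad s_n=\|x_{n+1}-x_n\|,\qquad
\delta_n=\min\left\{\left|1-\frac{\lambda_{n+1}}{\lambda_n}\right|,\left|1-\frac{\lambda_n}{\lambda_{n+1}}\right|\right\},\\
c_n=2K|\alpha_{n+1}-\alpha_n|+2K(1-\alpha_{n+1})\delta_n+\|e_{n+1}-e_n\|.
\end{gather*}

\begin{lemma}\label{lem-ball}
All the points $x_n$, $y_n$, $f(x_n)$ lie within distance $K$ of $z$, hence within $2K$ of each other.
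\end{lemma}
\begin{proof}
For $r\ge R$, the closed ball $B_r$ of radius $r$ about $z$ is mapped into itself by $f$, as $\alpha r+(1-\alpha)R\le r$, and by every resolvent, by \eqref{res} with $x=z$. By convexity, $x_n\in B_r$ therefore implies $x_{n+1}\in B_{r+\|e_n\|}$. As $x_0\in B_R$, every $x_n$ lies in $B_K$, and then so do $y_n$ and $f(x_n)$.
\end{proof}

The next inequality gives both the general rate and the linear ones.

\begin{proposition}\label{prop-main}
Let $(W_n)$ be a sequence of positive reals such that
\begin{equation}\label{weight}
\big(1-(1-\alpha)\alpha_{n+1}\big)W_{n+1}\le W_n\qquad\text{for all }n\in\N.
\end{equation}
Then, for all $m\le n$,
\begin{equation}\label{main}
W_ns_n\le2KW_m+\sum_{i=m}^{n-1}W_{i+1}c_i.
\end{equation}
\end{proposition}
\begin{proof}
Apply \eqref{res} to $(x_i,\lambda_i)$ and $(x_{i+1},\lambda_{i+1})$, in either order. By Lemma~\ref{lem-ball}, this gives $\|y_{i+1}-y_i\|\le s_i+2K\delta_i$. Taking norms in
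\begin{align*}
x_{i+2}-x_{i+1}={}&\alpha_{i+1}\big(f(x_{i+1})-f(x_i)\big)+(1-\alpha_{i+1})(y_{i+1}-y_i)\\
&+(\alpha_{i+1}-\alpha_i)\big(f(x_i)-y_i\big)+e_{i+1}-e_i,
\end{align*}
we obtain
\begin{equation}\label{rec}
s_{i+1}\le\big(1-(1-\alpha)\alpha_{i+1}\big)s_i+c_i.
\end{equation}
By \eqref{weight}, $W_{i+1}s_{i+1}-W_is_i\le W_{i+1}c_i$. Sum over $m\le i<n$ and use $s_m\le2K$.
\end{proof}

\subsection{Quantitative hypotheses on the parameters}

The theorems below refer to the following conditions:
\begin{align*}
(H1\alpha_n)&\quad \sigma_1\text{ is a rate of divergence of }\textstyle\sum\alpha_n;\\
(H2\alpha_n)&\quad \sigma_2\text{ is a Cauchy modulus of }\textstyle\sum|\alpha_{n+1}-\alpha_n|;\\
(H3\alpha_n)&\quad \sigma_3\text{ is a rate of convergence of }(\alpha_n)\text{ to }0;\\
(H1\delta_n)&\quad \gamma_1\text{ is a Cauchy modulus of }\textstyle\sum\delta_n;\\
(H2\lambda_n)&\quad \lambda_n\ge1/\Lambda\text{ for all }n\ge N_\Lambda,\text{ where }\Lambda\in\N^*,\ N_\Lambda\in\N;\\
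(H1e_n)&\quad \theta_1\text{ is a Cauchy modulus of }\textstyle\sum\|e_n\|;\\
(H2e_n)&\quad \theta_2\text{ is a rate of convergence of }(\|e_n\|)\text{ to }0.
\end{align*}

\begin{remark}\label{rem-hyp}
Apart from not requiring completeness, our assumptions differ from those of \cite{FirLeu24} in two places. In both, ours follow from theirs.
\begin{enumerate}
\item Theorems~5.1 and~5.4 of \cite{FirLeu24} use an integer $K_z\ge R+\big\lceil\sum_{i=0}^{\theta_1(0)}\|e_i\|\big\rceil+1$, with $\theta_1$ as in $(H1e_n)$. Since $\sum_{i>\theta_1(0)}\|e_i\|\le1$, we may take $K=K_z$ in \eqref{K}.
\item Theorem~5.1 of \cite{FirLeu24} assumes a Cauchy modulus of $\sum|1-\lambda_{n+1}/\lambda_n|$, and Remark~5.2 there assumes one of $\sum|1-\lambda_n/\lambda_{n+1}|$. Either serves as $\gamma_1$ in $(H1\delta_n)$. Remark~5.3 there assumes $(H2\lambda_n)$ and a Cauchy modulus $\gamma_3$ of $\sum|\lambda_{n+1}-\lambda_n|$. Then $\delta_n\le\Lambda|\lambda_{n+1}-\lambda_n|$ for $n\ge N_\Lambda$, so we may take $\gamma_1(k)=\max\{N_\Lambda,\gamma_3(\Lambda(k+1)-1)\}$, as in \cite{FirLeu24}.
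\end{enumerate}
\end{remark}

\section{Rates of asymptotic regularity}

We keep the setting of Section~\ref{sec-VAMe}. By Remark~\ref{rem-hyp}, the first theorem contains \cite[Theorem~5.1 and Remarks~5.2, 5.3]{FirLeu24}.

\begin{theorem}\label{thm-1}
Assume $(H1\alpha_n)$, $(H2\alpha_n)$, $(H1\delta_n)$ and $(H1e_n)$, and define
\begin{align*}
\chi(k)&=\max\{\sigma_2(6K(k+1)-1),\ \gamma_1(6K(k+1)-1),\ \theta_1(6k+5)\},\\
\Phi(k)&=\sigma_1\left(\left\lceil\frac{\chi(2k+1)+1+\lceil\ln(4K(k+1))\rceil}{1-\alpha}\right\rceil+1\right).
\end{align*}
Then $\Phi$ is a rate of asymptotic regularity of $(x_n)$.
\end{theorem}
\begin{proof}
Let $k\in\N$, $n\ge\Phi(k)$, $\eps=\frac1{k+1}$ and $m=\chi(2k+1)+1$. The three Cauchy moduli give
\begin{equation}\label{tail}
\sum_{i\ge m}c_i\le2K\cdot\frac\eps{12K}+2K\cdot\frac\eps{12K}+2\cdot\frac\eps{12}=\frac\eps2.
\end{equation}
The weights $W_j=\exp\big((1-\alpha)\sum_{i=0}^j\alpha_i\big)$ are nondecreasing and satisfy \eqref{weight}, as $1-t\le\exp(-t)$. Using first $(H1\alpha_n)$ and then $\alpha_i\le1$, we get
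\begin{equation}\label{growth}
\ln W_n\ \ge\ \ln\frac{4K}\eps+(1-\alpha)(m+1)\ \ge\ \ln\frac{4K}\eps+\ln W_m.
\end{equation}
In particular, $n>m$. Dividing \eqref{main} by $W_n$ yields
\[
s_n\le2K\frac{W_m}{W_n}+\sum_{i\ge m}c_i\le\frac\eps2+\frac\eps2=\eps.\qedhere
\]
\end{proof}

\begin{remark}
The assumption $n\ge\Phi(k)$ is used only for the first inequality in \eqref{growth}. Hence the same proof gives the rate
\[
k\mapsto\sigma_1\left(\chi(2k+1)+2+\left\lceil\frac{\ln(4K(k+1))}{1-\alpha}\right\rceil\right),
\]
in which $\chi$ is no longer divided by $1-\alpha$.
\end{remark}

The second theorem contains \cite[Theorem~5.4]{FirLeu24}. Its proof is essentially the original one.

\begin{theorem}\label{thm-2}
Assume $(H3\alpha_n)$ and $(H2e_n)$, and let $\Phi$ be any rate of asymptotic regularity of $(x_n)$.
\begin{enumerate}
\item A rate of $(J_{\lambda_n})$-asymptotic regularity of $(x_n)$ is
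\[
\Psi(k)=\max\{\sigma_3(6K(k+1)-1),\ \Phi(3k+2),\ \theta_2(3k+2)\}.
\]
\item Assume also $(H2\lambda_n)$, and let $m\in\N$ and $\Lambda_m\in\N^*$ with $\Lambda_m\ge\lambda_m$. A rate of $J_{\lambda_m}$-asymptotic regularity of $(x_n)$ is
\[
\Theta_m(k)=\max\{N_\Lambda,\ \Psi(\Lambda_m\Lambda(k+1)-1),\ \Psi(2k+1)\}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
\begin{enumerate}
\item As $x_{n+1}-y_n=\alpha_n(f(x_n)-y_n)+e_n$, Lemma~\ref{lem-ball} gives
\begin{equation}\label{resid}
\|x_n-y_n\|\le s_n+2K\alpha_n+\|e_n\|.
\end{equation}
For $n\ge\Psi(k)$, each of the three terms is at most $\frac1{3(k+1)}$.
\item By \eqref{res} with $w=x=x_n$, $\mu=\lambda_m$ and $\lambda=\lambda_n$,
\begin{equation}\label{resid-m}
\|x_n-J_{\lambda_m}x_n\|\le\left(1+\left|1-\frac{\lambda_m}{\lambda_n}\right|\right)\|x_n-y_n\|\le\max\left\{2,\frac{\lambda_m}{\lambda_n}\right\}\|x_n-y_n\|.
\end{equation}
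For $n\ge\Theta_m(k)$ we have $\lambda_m/\lambda_n\le\Lambda_m\Lambda$, so the right-hand side is at most $\frac1{k+1}$ by the first part.\qedhere
\end{enumerate}
\end{proof}

\subsection{Rates for the VAM and HPPA iterations}

For the VAM iteration, $e_n=0$, so any $K\in\N^*$ with $K\ge R$ satisfies \eqref{K}. The sums in \eqref{tail} and \eqref{resid} now have two terms instead of three. The proofs above therefore apply with
\begin{align*}
\chi(k)&=\max\{\sigma_2(4K(k+1)-1),\ \gamma_1(4K(k+1)-1)\},\\
\Psi(k)&=\max\{\sigma_3(4K(k+1)-1),\ \Phi(2k+1)\},
\end{align*}
which gives the rates of \cite[Section~5.1]{FirLeu24}. The rates for the HPPA in \cite[Section~5.2]{FirLeu24} are the case of a constant $f$, with $\alpha=0$.

\subsection{Linear rates for concrete parameters}

Let $L=2\left\lceil\frac1{1-\alpha}\right\rceil$ and $\alpha_n=\frac2{(1-\alpha)(n+L)}$, so that $\alpha_n\le\frac L{n+L}\le1$. We treat together the two examples of \cite[Section~5.3]{FirLeu24}, attaching a constant $M$ to each:
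\begin{enumerate}
\item[(a)] $(\lambda_n)$ is constant, $e_n=0$, and $M=2LK$;
\item[(b)] $\lambda_n=\frac{n+L}{n+L-1}$, $e_n=\frac{e^*}{(n+L)^2}$ for some $e^*\in X$, and $M=3LK+\lceil\|e^*\|\rceil$.
\end{enumerate}
In case (b), $\sum\|e_n\|\le\frac{\|e^*\|}{L-1}$, so the choice $K\ge R+\big\lceil\frac{\|e^*\|}{L-1}\big\rceil$ made in \cite{FirLeu24} satisfies \eqref{K}.

\begin{proposition}
In both cases, for all $m,n\in\N$,
\[
\|x_{n+1}-x_n\|\le\frac M{n+L},\qquad\|x_n-J_{\lambda_n}x_n\|\le\frac{2M}{n+L},\qquad\|x_n-J_{\lambda_m}x_n\|\le\frac{4M}{n+L}.
\]
\end{proposition}
\begin{proof}
Take $W_n=(n+L-1)(n+L)$. For $i\in\N$ and $t=i+L\ge2$,
\[
1-\alpha_{i+1}\le1-(1-\alpha)\alpha_{i+1}=\frac{t-1}{t+1}=\frac{W_i}{W_{i+1}},
\]
so \eqref{weight} holds. We have $W_{i+1}|\alpha_{i+1}-\alpha_i|=\frac2{1-\alpha}\le L$ and, in case (b), where $\delta_i=1/t^2$,
\[
W_{i+1}(1-\alpha_{i+1})\delta_i\le\frac{W_i}{t^2}\le1\le\frac L2,\qquad
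W_{i+1}\|e_{i+1}-e_i\|=\left(\frac1t+\frac1{t+1}\right)\|e^*\|\le\|e^*\|.
\]
Thus $W_{i+1}c_i\le M$ in both cases. Since $2KW_0\le M(L-1)$, inequality \eqref{main} with $m=0$ gives $W_ns_n\le M(n+L-1)$, which is the first bound. The second follows from \eqref{resid}, as $2K\alpha_n+\|e_n\|\le\frac M{n+L}$. The third follows from \eqref{resid-m}, as $\lambda_m/\lambda_n\le2$.
\end{proof}

Hence $M(k+1)-L$ is a rate of asymptotic regularity. In both examples, the rate in \cite{FirLeu24} is $\left\lceil\frac1{1-\alpha}\right\rceil M(k+1)-L$. Likewise, $2M(k+1)-L$ is a rate of $(J_{\lambda_n})$-asymptotic regularity and $4M(k+1)-L$ is a rate of $J_{\lambda_m}$-asymptotic regularity for every $m$; in case (a) the two notions coincide and the smaller rate serves for both. These rates are also no larger than the corresponding ones in \cite{FirLeu24}.

\end{document}
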